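\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,microtype}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\PW}{\mathcal P_W}
\newcommand{\Cor}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
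\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\osc}{osc}
\title[Iterated correlation as matrix squaring]{Iterated correlation as matrix squaring: coordinates and exact rates on the basin of a sign pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We study iterated Pearson correlation of $n\times n$ correlation matrices, $n\geq3$, on the basin of a two-class sign pattern. The $2^t$-th root of the $t$-th iterate converges. Its limit depends continuously on the initial matrix and transforms the iteration into matrix squaring. This transformation is a topological conjugacy on an invariant set that almost every trajectory in the basin enters after one step. On the part of the basin whose matrices have a nonnegative kernel vector, it is a homeomorphism onto an explicit set. The proof uses a global fact: two correlation matrices other than the all-ones matrix have the same row correlations exactly when they lie on a common ray from that matrix. As an application, every trajectory in the basin that starts with at least three distinct rows converges with order exactly two. We determine all the asymptotic coefficients that occur, for every pair of class sizes.
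\end{abstract}
\maketitle

\section{Introduction and main results}
The CONCOR procedure of Breiger, Boorman, and Arabie~\cite{BBA} iterates the map that sends a matrix to the correlation matrix of its rows. It splits the indices into two classes when the iterates approach
\[
P^*=\sigma\sigma\tp,\qquad \sigma\in\{-1,1\}^n\ \text{nonconstant}.
\]
Chen~\cite{Chen} observed that the numerical rank typically falls to two before this limit is reached, and based a seriation method on the observation.

With covariances in place of correlations, the iteration amounts to repeated squaring of a matrix, and Schwartz~\cite{Schwartz} solved it by spectral decomposition. Correlations rescale each row by a different factor at each step, so that solution is lost. Kruskal~\cite{Kruskal} worked with entrywise estimates near $P^*$ instead. Alhajj Hassan~\cite{AH} corrected Kruskal's estimate, proved a quadratic upper bound on the error, and showed that certain one-parameter families have order exactly two. One of those families is so symmetric that all rows receive the same factor, and Schwartz's squaring reappears as $z\mapsto z^2$. We ask whether this depends on the symmetry. \emph{Is Pearson iteration matrix squaring in suitable coordinates?}

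The other closely related results concern small dimensions. Global convergence is proved for $n=3$ in~\cite{AH3} and for $n=4$ by Cheng et al.~\cite{Cheng}. The latter also show that almost every trajectory with $n=4$ has rank three at all positive times, although its limit has rank one.

We give three results, valid for every $n\geq3$. The first answers the question on the basin of $P^*$: a limit of matrix roots carries the iteration to squaring, and is a change of coordinates along almost every trajectory after one step. The second determines exactly what information a correlation step discards. The third gives the exact asymptotic error of every trajectory in the basin and the full set of quadratic coefficients.

Our coordinate imitates B\"ottcher's formula for a superattracting fixed point in one complex variable. The several-variable theory of Buff, Epstein, and Koch~\cite{BEK} assumes that the leading part of the map vanishes only at the origin. Squaring of complex symmetric matrices lacks this property, and we use the positive semidefinite order instead.

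\subsection*{Notation}
Let $n\geq3$, and let $\E_n$ be the set of $n\times n$ correlation matrices, with Lebesgue measure on the entries above the diagonal. Put $J=\one\one\tp$ and $H=I-J/n$. For $X\succeq0$ with positive diagonal, put
\[
D(X)=\diag(X_{ii}^{-1/2}),\qquad \N(X)=D(X)XD(X).
\]
The correlation map is $\Cor(P)=\N(PHP)$. It maps $\E_n\setminus\{J\}$ into itself~\cite[Theorem~1]{AH3}. We write $P_t=\Cor^t(P)$. Eigenvalues are ordered as $\lambda_1\geq\dots\geq\lambda_n$, matrix roots are positive semidefinite, and matrix norms are operator norms.

Fix $\sigma$, with class sizes $m$ and $n-m$. As in~\cite{Kruskal,AH}, set
\[
\dev(P)=\max_{i,j}|P_{ij}-\sigma_i\sigma_j|,\qquad
\eta_t=\dev(P_t),\qquad e=\frac{8m(n-m)}{n^2}.
\]
Also put $L=\sigma\tp H\sigma=ne/2$ and $H_*=H/L$. The basin and its model are
\begin{align*}
\B&=\{P\in\E_n\setminus\{J\}:P_t\to P^*\},\\
\M&=\{A\succeq0:A\sigma=\sigma,\ \lambda_2(A)<1,\ \one\notin\ran A\}.
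\end{align*}
Finally, $\K$ is the set of positive semidefinite matrices whose kernel contains a nonzero vector with nonnegative entries. A correlation matrix lies in $\K$ exactly when the convex hull of its Gram vectors contains the origin.

\begin{theorem}[Conjugacy with squaring]\label{thm:main}
For every $P\in\B$, the limit
\begin{equation}\label{eq:Phi}
\Phi(P)=\lim_{t\to\infty}P_t^{\,1/2^t}
\end{equation}
exists. It defines a continuous map $\Phi:\B\to\M$ satisfying $\Phi(\Cor(P))=\Phi(P)^2$. Moreover:
\begin{enumerate}
\item[(a)] $\Phi$ maps $\B\cap\K$ homeomorphically onto $\M\cap\K$.
\item[(b)] The set $\G=\{P\in\B:\rank P=\rank\Phi(P)=n-1\}$ is forward invariant and contains $\Cor(P)$ for almost every $P\in\B$. The map $\Phi$ is a homeomorphism from $\G$ onto an open subset of $\{A\in\M:\rank A=n-1\}$.
\item[(c)] For every $A\in\M$, one has $A^{2^t}\in\Phi(\B)$ for all sufficiently large $t$.
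\end{enumerate}
\end{theorem}

In particular, the eigenspaces of $\Phi(P)$ are conserved along each trajectory. Some restriction is necessary in (a) and (b), because squaring is injective on positive semidefinite matrices and $\Cor$ is not. The next theorem describes this failure completely, inside and outside the basin.

\begin{theorem}[Fibres of the correlation map]\label{thm:fibres}
For $P,P'\in\E_n\setminus\{J\}$,
\[
\Cor(P)=\Cor(P')\quad\Longleftrightarrow\quad
J-P'=c(J-P)\ \text{ for some }c>0.
\]
The restriction of $\Cor$ to $\E_n\cap\K$ is a homeomorphism of that set onto itself.
\end{theorem}

\begin{theorem}[Exact rates]\label{thm:rates}
Let $P\in\B$. If $P$ has only two distinct rows, then $P_1=P^*$. Otherwise $z=\lambda_2(\Phi(P))$ lies in $(0,1)$, and there is $K\in(0,\infty)$ such that
\begin{equation}\label{eq:rate}
\eta_t\sim K^{-1}z^{2^t},\qquad
\frac{\eta_{t+1}}{\eta_t^2}\longrightarrow K.
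\end{equation}
The set of values taken by $K$ is exactly $(0,K_{\max}]$, where
\begin{equation}\label{eq:Kmax}
K_{\max}=\frac1e\left(1-\frac{\chi(m)}{nm}-\frac{\chi(n-m)}{n(n-m)}\right)
\end{equation}
and $\chi(k)$ is $1$ for odd $k$ and $0$ for even $k$. Each value occurs arbitrarily close to $P^*$.

For $P$ in an open dense subset of $\B$, the matrix $\Phi(P)$ has $n$ distinct eigenvalues.
\end{theorem}

By~\eqref{eq:Phi}, $\lambda_j(P_t)^{1/2^t}\to\lambda_j(\Phi(P))$. On the open dense set just mentioned, $P_t$ therefore has rank $n-1$ for all $t\geq1$, while each ratio of consecutive nonzero eigenvalues decays doubly exponentially. This gives an asymptotic form of the numerical rank reduction observed by Chen.

Section~\ref{sec:example} illustrates the coordinate. Theorem~\ref{thm:fibres} is proved in Section~\ref{sec:fibres}, Theorem~\ref{thm:main} in Sections~\ref{sec:roots} and~\ref{sec:conj}, and Theorem~\ref{thm:rates} in Section~\ref{sec:rates}.

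\section{The scalar families as a first example}\label{sec:example}
The families of~\cite[Proposition~4.1]{AH} are Gram matrices of copies of $\pm u$ and $\pm v$, where $u,v$ are unit vectors with $\langle u,v\rangle=a\in(0,1)$. Both $u$ and $-u$ occur, so these families lie in $\B\cap\K$. Their recurrence can be written as
\[
\frac{a_{t+1}^2}{1-a_{t+1}^2}=\frac{a_t^2}{\tau(1-a_t^2)^2},
\]
where $\tau\in(0,1/4]$ depends on the multiplicities. The substitution $w=(1+a^2)/(2\tau(1-a^2))$ gives
\[
w_{t+1}=w_t^2+\frac1{2\tau}-\frac1{4\tau^2}.
\]
Since $w_t\sim1/(2\tau\eta_t)$, the number $z$ in~\eqref{eq:rate} satisfies $1/z=\lim w_t^{1/2^t}$. This is the classical B\"ottcher function of a quadratic polynomial.

For four equal multiplicities, $\tau=1/4$ and the polynomial is $w^2-2$. Each $P_t$ is then a multiple of $P^{2^t}$, so $\Phi(P)=P/\lambda_1(P)$ and $z=(1-a)/(1+a)$, as in~\cite[Proposition~5.1]{AH}. For $\tau<1/4$ the constant term is less than $-2$, and the polynomial is conjugate to neither a monomial nor a Chebyshev polynomial. By a theorem of Becker and Bergweiler~\cite{BB}, its B\"ottcher function then satisfies no algebraic differential equation. This explains why we define $\Phi$ by a limit. Nothing in this section is used in the proofs below.

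\section{A covariance inequality and the fibres of the correlation map}\label{sec:fibres}
We use two elementary facts. First, since $\ker H=\R\one$, every $P\succeq0$ satisfies
\begin{equation}\label{eq:rank}
\ran(PHP)\subseteq\ran P,\quad\text{with equality exactly when }\one\notin\ran P.
\end{equation}
This is the rank mechanism of~\cite{Chen,AH3,Cheng}. Second, if $v$ is orthogonal to a nonzero nonnegative vector, then $\min_iv_i\leq0\leq\max_iv_i$. The mean of $v$ then has modulus at most $\|Hv\|$, so
\begin{equation}\label{eq:trans}
\|v\|^2\leq(n+1)\|Hv\|^2.
\end{equation}

Inverting $\Cor$ leads to a matrix equation resembling Tyler's scatter equation~\cite{Tyler}. The following lemma handles its centering term.

\begin{lemma}[An invertible derivative]\label{lem:derivative}
Let $x$ be a random vector taking finitely many values in $\R^r\setminus\{0\}$. For $T\succ0$, put
\[
F(T)=\Cov\left(\frac{Tx}{\sqrt{x\tp Tx}}\right).
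\]
Wherever $F(T)\succ0$, the derivative of $F$ is invertible on the space of symmetric matrices.
\end{lemma}
\begin{proof}
Fix such a $T$ and let $g=T^{1/2}x/\|T^{1/2}x\|$. If $F_g$ is the same map formed from $g$, then $F(T^{1/2}UT^{1/2})=T^{1/2}F_g(U)T^{1/2}$. It suffices to treat the derivative $\mathcal L$ of $F_g$ at $I$. Put $\mu=\Ex g$, $y=g-\mu$, and $S=\Ex yy\tp\succ0$. Then $\|\mu\|^2=1-\tr S<1$, and
\[
\mathcal L(B)=\Ex(hy\tp+yh\tp),\qquad h=Bg-\tfrac12(g\tp Bg)g.
\]
In particular, $\mathcal L(I)=S$.

Suppose that $B$ is symmetric and $\tr(BS)=0$. Then $\Ex(g\tp By)=0$, so we may subtract the constant $\mu\tp B\mu$ from $g\tp Bg$ in the following calculation:
\begin{align*}
\tr(B\mathcal L(B))
&=2\Ex\|By\|^2-\Ex\bigl[(g\tp Bg)(g\tp By)\bigr]\\
&=2\Ex\|By\|^2-\Ex\bigl[((g+\mu)\tp By)(g\tp By)\bigr]\\
&\geq(1-\|\mu\|)\,\Ex\|By\|^2.
\end{align*}
The last expression is positive unless $B=0$. Every symmetric matrix has the form $B+cI$ with $\tr(BS)=0$. If $\mathcal L(B+cI)=0$, pairing with $B$ gives $B=0$, and then $cS=0$.
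\end{proof}

\begin{proposition}[Preimages]\label{prop:preimage}
Every $Q\in\E_n$ has at most one preimage $P\in\E_n$ under $\Cor$ with $\one\notin\ran P$. If $Q\in\K$, it has a preimage in $\E_n\cap\K$.
\end{proposition}
\begin{proof}
Write $Q=\Xi\Xi\tp$, where $\Xi$ has full column rank $r$ and unit rows $x_i\tp$. Let $x=x_i$ for a uniformly random index $i$, and define $F$ as in Lemma~\ref{lem:derivative}. By~\eqref{eq:rank}, a preimage of the stated kind has the form
\[
P=\Theta\Xi T\Xi\tp\Theta,\qquad T\succ0,
\]
where $\Theta$ is the positive diagonal matrix with $PHP=n\Theta Q\Theta$. The unit diagonal of $P$ forces $\Theta_{ii}=(x_i\tp Tx_i)^{-1/2}$. For any $T\succ0$, the matrix $P$ defined using this diagonal satisfies
\[
PHP=n\Theta\Xi F(T)\Xi\tp\Theta.
\]
Thus each preimage of the stated kind comes from a solution of $F(T)=I$, and each solution gives a preimage.

Put $p=Tx/\sqrt{x\tp Tx}$ and
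\[
F_s(T)=\Ex pp\tp-s(\Ex p)(\Ex p)\tp,\qquad0\leq s\leq1,
\]
so that $F_1=F$. Lemma~\ref{lem:derivative} applies to $F_s$ after multiplying $x$ by an independent random sign of mean $\sqrt s$. Since $p\tp T^{-1}p=1$ and $\|p\|^2\geq x\tp Tx$,
\begin{equation}\label{eq:proper}
(1-s)F_0(T)\preceq F_s(T)\preceq F_0(T)\preceq T,
\qquad \tr F_0(T)\geq c\|T\|,
\end{equation}
with $c>0$ depending only on $Q$. Also $F_0(T)\succ0$. For $s<1$, the map $F_s$ is therefore a proper local diffeomorphism of the positive-definite cone into itself. It is a covering of a convex set, hence a diffeomorphism. Let $T_s=F_s^{-1}(I)$.

By the implicit function theorem, a solution of $F_1(T)=I$ continues to solutions of $F_s(\cdot)=I$ for $s$ near $1$. It must equal $\lim_{s\uparrow1}T_s$, which proves uniqueness.

Now suppose that $Q\kappa=0$, with $\kappa$ nonzero and nonnegative. Then $\sum_i\kappa_ix_i=0$. For every $T$ and $u$, inequality~\eqref{eq:trans} applies to the vector of values of $u\tp p$. Hence $F_0\preceq(n+1)F_1$, and the covering argument applies to $F_1$ itself. The resulting preimage annihilates $\Theta^{-1}\kappa$.
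\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fibres}]
If $J-P'=c(J-P)$, then $P'H=cPH$, so the images agree. Conversely, given $P\ne J$, let $s\geq0$ be maximal with $P-sJ\succeq0$. Then $s<1$, and
\begin{equation}\label{eq:reduced}
P^\circ=\frac{P-sJ}{1-s}\in\E_n,\qquad J-P^\circ=\frac{J-P}{1-s}.
\end{equation}
Maximality gives $\one\notin\ran P^\circ$. If $\Cor(P)=\Cor(P')$, Proposition~\ref{prop:preimage} yields $P^\circ=(P')^\circ$, as required.

The set $\E_n\cap\K$ is compact and forward invariant, and none of its members has $\one$ in its range. By Proposition~\ref{prop:preimage}, $\Cor$ is a continuous bijection of this set.
\end{proof}

\section{A limit of matrix roots and its continuity}\label{sec:roots}
The one-step bound of~\cite[Proposition~3.2]{AH} states that $\dev(\Cor(P))\leq\eta^2/(e(1-\eta/2)^2)$ when $\eta=\dev(P)<1$. It implies
\begin{equation}\label{eq:trap}
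\dev(P)\leq e/8\quad\Longrightarrow\quad\eta_t\leq(e/4)\,2^{-2^t}\quad(t\geq0).
\end{equation}
Thus $\B$ is open in $\E_n$, and each of its points has a neighbourhood on which $\eta_t\leq Cq^{2^t}$ for fixed $C$ and $q<1$.

We first move the diagonal normalization inside the product; a similar representation is used for $n=4$ in~\cite[\S4.4]{Cheng}. For $X\succeq0$ with positive diagonal, define
\[
H_X=\frac{D(X)HD(X)}{\sigma\tp D(X)HD(X)\sigma},\qquad\mathcal T(X)=XH_XX.
\]
Then $\N(\mathcal T(X))=\Cor(\N(X))$ whenever $\N(X)\ne J$. The matrix $H_X$ is a smooth function of the ratios $X_{ii}/X_{11}$, and equals $H_*$ when they are all $1$.

\begin{lemma}[The lifted trajectory]\label{lem:lift}
There are matrices $X_t\succeq0$, depending continuously on $P\in\B$, such that $\N(X_t)=P_t$ and $X_{t+1}=\mathcal T(X_t)$. Writing $H_t=H_{X_t}$, we have
\begin{equation}\label{eq:lift}
\|X_t-P^*\|+\|H_t-H_*\|\leq Cq^{2^t},\qquad H_t\preceq bI,
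\end{equation}
where $C$, $b$, and $q<1$ can be chosen locally uniformly in $P$.
\end{lemma}
\begin{proof}
Let $\Lambda(P)=\diag((PH_*P)_{ii}^{1/2})$. Near $P^*$ it is $I+O(\dev(P))$, so
\begin{equation}\label{eq:Delta}
\Delta(P)=\prod_{s\geq0}\Lambda(P_s)
\end{equation}
converges locally uniformly to a positive diagonal matrix, and $\Delta_t:=\Delta(P_t)=I+O(q^{2^t})$. The matrices $U_t=\Delta_t^{-1}P_t\Delta_t^{-1}$ satisfy
\[
U_{t+1}=U_t\Delta_tH_*\Delta_tU_t=\beta_t\mathcal T(U_t),\qquad
\beta_t=\sigma\tp\Delta_tH_*\Delta_t\sigma=1+O(q^{2^t}).
\]
Set $c_t=\prod_{s\geq t}\beta_s^{\,2^{t-s-1}}$, so that $c_t^2=\beta_tc_{t+1}$. As $\mathcal T$ is homogeneous of degree two, $X_t=c_tU_t$ has the required properties.
\end{proof}

Write $\pi[W]$ for the orthogonal projection onto $W$, and $E_A(s)$ for the sum of the eigenspaces of $A$ with eigenvalues greater than $s$. Thus $A=\int_0^\infty\pi[E_A(s)]\,ds$ for $A\succeq0$. The next lemma is a standard device for limits of matrix roots; compare~\cite{Nayak}.

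\begin{lemma}[Roots under congruence]\label{lem:roots}
Suppose that $M_t\succeq0$, $M_t^{1/2^t}\to A$, and $R_t\to R$ with $R$ invertible. Then
\[
(R_tM_tR_t\tp)^{1/2^t}\longrightarrow\int_0^\infty\pi[RE_A(s)]\,ds.
\]
\end{lemma}
\begin{proof}
Put $M_t'=R_tM_tR_t\tp$, and let $s>0$ lie outside the spectrum of $A$. The spaces $V_t=E_{M_t}(s^{2^t})$ converge to $E_A(s)$. By the min--max principle, corresponding eigenvalues of $M_t$ and $M_t'$ differ by bounded factors. Hence $V_t'=E_{M_t'}(s^{2^t})$ eventually has the dimension of $V_t$. For some $s'<s$ and all large $t$, every unit vector $x\perp R_tV_t$ satisfies
\[
s^{2^t}\|\pi[V_t']x\|^2\leq x\tp M_t'x\leq C(s')^{2^t}.
\]
Therefore $V_t'\to RE_A(s)$. The roots are bounded, so dominated convergence in $s$ completes the proof.
\end{proof}

Call a sequence \emph{negligible} if its norm is $O(\varepsilon^{2^t})$ for every $\varepsilon>0$. Let $\PW$ be the cone of positive semidefinite matrices with range $W$. We regard its elements as operators on $W$ when taking inverses or determinants. We repeatedly use the L\"owner--Heinz theorem: $X\mapsto X^\alpha$ preserves the semidefinite order for $0<\alpha\leq1$~\cite{Bhatia}.

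\begin{proposition}[Existence of the limit]\label{prop:limit}
For $P\in\B$, the limit $A=\Phi(P)$ exists and belongs to $\M$. Put $W=\ran A$, $\pi=\pi[W]$, and $\widetilde X_t=\pi X_t\pi$. Then $X_t-\widetilde X_t$ is negligible. For large $t$,
\begin{equation}\label{eq:compressed}
\widetilde X_{t+1}=\widetilde X_tG_t\widetilde X_t,\qquad
\widetilde X_t,G_t\in\PW,\qquad G_t=\pi H_*\pi+O(q^{2^t}).
\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:lift}, $bX_{t+1}\preceq(bX_t)^2$. Hence $(bX_t)^{1/2^t}$ decreases to a limit $A$:
\begin{equation}\label{eq:monotone}
A\preceq(bX_t)^{1/2^t},\qquad X_t^{1/2^t}\to A.
\end{equation}
Lemma~\ref{lem:roots}, with $R_t=D(X_t)\to I$, gives $P_t^{1/2^t}\to A$. Since $X_t=\sigma\sigma\tp+O(q^{2^t})$, we have $A\sigma=\sigma$ and $\lambda_2(A)\leq q$.

Let $r=\rank A$ and $\zeta=\lambda_r(A)>0$. Here $r<n$, because $X_1$ is singular. By~\eqref{eq:monotone}, $\lambda_r(X_t)\geq\zeta^{2^t}/b$, whereas $\lambda_{r+1}(X_t)$ is negligible. Let $\pi_t$ project onto $r$ leading eigenvectors of $X_t$; then $\pi_t\to\pi$. Compressing the inequality $\lambda_r(X_{t+1})\pi_{t+1}\preceq bX_t^2$ to $\ker\pi_t$ gives
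\begin{equation}\label{eq:increment}
\|\pi_{t+1}-\pi_t\|^2=\|(I-\pi_t)\pi_{t+1}\|^2
\leq\frac{b\,\lambda_{r+1}(X_t)^2}{\lambda_r(X_{t+1})}.
\end{equation}
The right side is negligible. Summing the increments shows that $\pi_t-\pi$ is negligible, and hence so is $X_t-\widetilde X_t$.

For large $t$ it follows that $\widetilde X_t\in\PW$ and $\|\widetilde X_t^{-1}\|\leq2b\zeta^{-2^t}$. Consequently $G_t=\widetilde X_t^{-1}\widetilde X_{t+1}\widetilde X_t^{-1}$ differs negligibly from $\pi H_t\pi$, which proves~\eqref{eq:compressed}. Finally,
\[
(\det\widetilde X_t)^{1/2^t}\to\prod_{j\leq r}\lambda_j(A)>0,
\qquad\text{so}\qquad(\det G_t)^{1/2^t}\to1.
\]
If $\one\in W$, then $\pi H_*\pi$ is singular on $W$ and $\det G_t=O(q^{2^t})$, a contradiction. Thus $A\in\M$.
\end{proof}

The identity $\Phi(\Cor(P))=\Phi(P)^2$ follows by shifting the index in~\eqref{eq:Phi}. We also record that~\eqref{eq:monotone} and the recurrence give
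\begin{equation}\label{eq:ranges}
\ran\Phi(P)\subseteq\ran X_{t+1}\subseteq\ran X_t.
\end{equation}

\begin{proposition}[Continuity]\label{prop:continuous}
The map $\Phi$ is continuous on $\B$.
\end{proposition}
\begin{proof}
Fix $P$ and keep the preceding notation. Since $\one\notin W$, there are $\delta>0$ and $c\in(0,b)$ such that $\pi'H'\pi'\succeq c\pi'$ whenever an orthogonal projection $\pi'$ and a symmetric matrix $H'$ are within $\delta$ of $\pi$ and $H_*$, respectively.

Use primes for the lift of a nearby matrix $P'$, keeping the same $r$, and put $g_t=\lambda_{r+1}(X_t')/\lambda_r(X_t')$. For each sufficiently large $T$, there is a neighbourhood of $P$ on which
\[
\|\pi_T'-\pi\|<\frac\delta2,\qquad
\frac bc\,g_T<\min\Bigl\{\frac12,\frac\delta4\Bigr\},\qquad
\sup_{t\geq T}\|H_t'-H_*\|\leq\delta.
\]
If $t\geq T$ and $\|\pi_t'-\pi\|\leq\delta$, then $\pi_t'X_{t+1}'\pi_t'\succeq c(X_t')^2\pi_t'$, and therefore
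\begin{equation}\label{eq:lower}
\lambda_j(X_{t+1}')\geq c\,\lambda_j(X_t')^2\qquad(j\leq r).
\end{equation}
Together with $X_{t+1}'\preceq b(X_t')^2$ and the inequality~\eqref{eq:increment} for $X_t'$, this gives
\[
g_{t+1}\leq(b/c)g_t^2,\qquad\|\pi_{t+1}'-\pi_t'\|\leq(b/c)g_t.
\]
By induction, $g_t$ at least halves at each step and the projections move a total distance less than $\delta/2$. Thus~\eqref{eq:lower} holds for all $t\geq T$. It follows that
\[
\Phi(P')\preceq(bX_T')^{1/2^T},\qquad
\lambda_j(\Phi(P'))\geq(c\lambda_j(X_T'))^{1/2^T}\quad(j\leq r).
\]
Let $A'$ be a limit point of the bounded family $\Phi(P')$ as $P'\to P$. Passing to that limit and then letting $T\to\infty$ gives $A'\preceq A$ and $\tr A'\geq\tr A$. Hence $A'=A$.
\end{proof}

\section{Covariance trajectories and the conjugacy}\label{sec:conj}
We now match lifted Pearson trajectories with trajectories of Schwartz's covariance map $\mathcal S(Y)=YH_*Y$. The method is the usual contraction argument for conjugating expanding maps, as in~\cite{Shub}. We apply it in Thompson's metric
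\[
d(X,Y)=\min\{\delta\geq0:\exp(-\delta)X\preceq Y\preceq\exp(\delta)X\},
\]
which is complete on $\PW$~\cite{Thompson}. For $G,Z\in\PW$, the equation $XGX=Z$ has a unique solution $X=\mathcal R(G,Z)$ in $\PW$, namely the geometric mean of $G^{-1}$ and $Z$. The geometric mean is monotone and homogeneous of degree $1/2$ in each argument~\cite[Chapter~4]{Bhatia}. Hence
\begin{equation}\label{eq:half}
d(\mathcal R(G,Z),\mathcal R(G',Z'))\leq\tfrac12d(G,G')+\tfrac12d(Z,Z').
\end{equation}
If $\one\notin W$, then $x\tp H_*y$ is an inner product on $W$. In that case $\mathcal S$ is a bijection of $\PW$, and its inverse $\mathcal R(\pi H_*\pi,\cdot)$, with $\pi=\pi[W]$, has Lipschitz constant at most $1/2$.

\begin{lemma}[The associated covariance trajectory]\label{lem:cov}
Let $A\in\M$, $W=\ran A$, and $r=\dim W$. There is exactly one trajectory $(Y_t(A))_{t\geq0}$ of $\mathcal S$ in $\PW$ whose $2^t$-th roots tend to $A$. It has the form
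\begin{equation}\label{eq:Y}
Y_t(A)=\sigma\sigma\tp+\sum_{k=2}^r\lambda_k(A)^{2^t}w_kw_k\tp,
\end{equation}
where $\sigma,w_2,\dots,w_r$ is an $H_*$-orthonormal basis of $W$. If $\Phi(P)=A$, then
\begin{equation}\label{eq:shadow}
d(\widetilde X_t,Y_t(A))\longrightarrow0.
\end{equation}
\end{lemma}
\begin{proof}
Every $Y_0\in\PW$ equals $\sum_k\zeta_kw_kw_k\tp$ for some $H_*$-orthonormal basis and some $\zeta_1\geq\dots\geq\zeta_r>0$. Its trajectory is $\sum_k\zeta_k^{2^t}w_kw_k\tp$. By Lemma~\ref{lem:roots}, the roots tend to $A$ exactly when
\[
\operatorname{span}\{w_k:\zeta_k>s\}=E_A(s)\qquad(s>0).
\]
These conditions determine each sum $\sum_{\zeta_k>s}w_kw_k\tp$, and hence $Y_0$. They are met by taking $\zeta_k=\lambda_k(A)$ and applying Gram--Schmidt to the ordered eigenvectors of $A$. The first vector is $\sigma$, since $\sigma\tp H_*\sigma=1$.

Now let $\Phi(P)=A$. By~\eqref{eq:compressed} and~\eqref{eq:half}, $\varepsilon_t=d(\widetilde X_t,\mathcal S^{-1}(\widetilde X_{t+1}))$ tends to zero. The limits $Y_t=\lim_{s\to\infty}\mathcal S^{t-s}(\widetilde X_s)$ therefore exist and form a trajectory, and for large $t$
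\[
d(\widetilde X_t,Y_t)\leq\sum_{s\geq t}2^{t-s}\varepsilon_s\longrightarrow0.
\]
The L\"owner--Heinz theorem implies $\|X^\alpha-Y^\alpha\|\leq\|X-Y\|^\alpha$. Since $X_t-\widetilde X_t$ is negligible, $\widetilde X_t^{1/2^t}\to A$. The same theorem and the bound on $d(\widetilde X_t,Y_t)$ give $Y_t^{1/2^t}\to A$. Thus $Y_t=Y_t(A)$.
\end{proof}

\begin{proposition}[Recovering a Pearson trajectory]\label{prop:inverse}
For every $\theta>0$ there are $z_\theta,C_\theta>0$ with the following property. Let $A\in\M$ satisfy $z:=\lambda_2(A)\leq z_\theta$, and suppose that $x\tp H_*x\geq\theta\|x\|^2$ on $W=\ran A$. Then exactly one trajectory $(X_t)_{t\geq0}$ of $\mathcal T$ in $\PW$ satisfies
\begin{equation}\label{eq:ball}
\sup_{t\geq0}d(X_t,Y_t(A))\leq1.
\end{equation}
The matrix $P=\N(X_0)$ lies in $\B$, with $\Phi(P)=A$ and $\dev(P)\leq C_\theta z$.
\end{proposition}
\begin{proof}
Constants in this proof depend only on $\theta$ and $\sigma$. Put $|x|_X=(x\tp Xx)^{1/2}$ and $v_{ij}=\sigma_i\ee_i-\sigma_j\ee_j$, where the $\ee_i$ are the coordinate vectors. We have $v_{ij}\perp\sigma$, and $\|w_k\|^2\leq1/\theta$ in~\eqref{eq:Y}. Hence $d(X,Y_t(A))\leq1$ implies
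\begin{equation}\label{eq:small}
C^{-1}\leq X_{ii}\leq C,\qquad |v_{ij}|_X^2\leq Cz^{2^t}.
\end{equation}
The ratios $\rho_i(X)=X_{ii}/X_{11}$ consequently satisfy
\begin{equation}\label{eq:ratios}
\rho_i(X)-1=\frac{v_{i1}\tp X(\sigma_i\ee_i+\sigma_1\ee_1)}{X_{11}}=O\bigl(z^{2^t/2}\bigr).
\end{equation}
Let $X'$ be another matrix within distance $1$ of $Y_t(A)$, and put $\delta=d(X,X')\leq2$. Then $-4\delta X\preceq X'-X\preceq4\delta X$, so
\[
|x\tp(X'-X)y|\leq4\delta\,|x|_X|y|_X.
\]
On passing from $X$ to $X'$, the numerator in~\eqref{eq:ratios} changes by $O(\delta\sqrt z)$ and the denominator by $O(\delta)$. Thus $|\rho_i(X)-\rho_i(X')|\leq C\delta\sqrt z$.

Put $\pi=\pi[W]$, $G_X=\pi H_X\pi$, and $G_*=\pi H_*\pi\succeq\theta\pi$. Since $H_X$ is smooth in the ratios, a sufficiently small $z_\theta$ ensures that
\[
G_X\succeq\tfrac\theta2\pi,\qquad d(G_X,G_*)\leq1,\qquad
d(G_X,G_{X'})\leq\tfrac12d(X,X').
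\]
The sequences satisfying~\eqref{eq:ball} form a complete space in the supremum metric. By~\eqref{eq:half}, the map
\[
(X_t)_{t\geq0}\longmapsto\bigl(\mathcal R(G_{X_t},X_{t+1})\bigr)_{t\geq0}
\]
sends this space into itself and has Lipschitz constant at most $3/4$. Its fixed points are exactly the trajectories of $\mathcal T$ in that space. This proves existence and uniqueness.

The inequality $|v_{ij}|_X^2\geq2\sqrt{X_{ii}X_{jj}}\,(1-\sigma_i\sigma_j\N(X)_{ij})$ and~\eqref{eq:small} give $\dev(\N(X_t))\leq C_\theta z^{2^t}$. After decreasing $z_\theta$ so that $C_\theta z_\theta<1$, we obtain $P_t=\N(X_t)\to P^*$. By~\eqref{eq:ball} and the L\"owner--Heinz theorem, $X_t^{1/2^t}\to A$. By~\eqref{eq:small} and~\eqref{eq:ratios}, $D(X_t)$ is a matrix tending to $I$ times a scalar bounded away from zero and infinity. Lemma~\ref{lem:roots} now gives $\Phi(P)=A$.
\end{proof}

\begin{corollary}[Rank and injectivity]\label{cor:injective}
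Let $P\in\B$ have the lift $(X_t)$ of Lemma~\ref{lem:lift}. If $\ran X_t=V$ for all large $t$ and $\one\notin V$, then $\ran\Phi(P)=V$. Moreover, $\Phi$ is injective on $\{P\in\B:\rank\Phi(P)=\rank P\}$.
\end{corollary}
\begin{proof}
In the first assertion, $H_t$ is uniformly positive definite on $V$ for large $t$. Thus $X_{t+1}\succeq cX_t^2$ for some $c>0$, and $(cX_t)^{1/2^t}$ eventually increases to $\Phi(P)$. Together with~\eqref{eq:ranges}, this gives $\ran\Phi(P)=V$.

Suppose that $\Phi(P)=\Phi(P')=A$ and that $P$, $P'$, and $A$ have equal rank. By~\eqref{eq:ranges}, both lifts stay in $\PW$, where $W=\ran A$. By~\eqref{eq:shadow}, both are eventually within distance $1$ of $Y_t(A)$. Since $Y_{T+t}(A)=Y_t(A^{2^T})$, uniqueness in Proposition~\ref{prop:inverse} gives $P_T=P_T'$ for large $T$. The rank is constant along both trajectories, so by~\eqref{eq:rank} no iterate has $\one$ in its range. Applying Proposition~\ref{prop:preimage} $T$ times gives $P=P'$.
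\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except part \textup{(b)}]
The opening assertions were proved in Section~\ref{sec:roots}. Part (c) follows from Proposition~\ref{prop:inverse}, because all powers of $A$ have the same range.

If $P\in\B\cap\K$, then all $P_t$ and $X_t$ lie in $\K$, and their rank is constant by~\eqref{eq:rank}. Corollary~\ref{cor:injective} gives $\ran\Phi(P)=\ran X_0$ and shows that $\Phi$ maps $\B\cap\K$ injectively into $\M\cap\K$.

Let $A\in\M\cap\K$. By~\eqref{eq:trans}, we may take $\theta=1/((n+1)L)$. For large $T$, Proposition~\ref{prop:inverse} gives $Q\in\B\cap\K$ with
\[
\Phi(Q)=A^{2^T},\qquad\dev(Q)\leq C_\theta\lambda_2(A)^{2^T}\leq e/8.
\]
By Theorem~\ref{thm:fibres}, $Q=\Cor^T(P)$ for some $P\in\E_n\cap\K$. Then $P\in\B$, and uniqueness of positive semidefinite roots gives $\Phi(P)=A$.

If $A_k\to A$ in $\M\cap\K$, a single $T$ serves for all $k$. Any limit point $P'$ of the corresponding preimages, in the compact set $\E_n\cap\K$, satisfies $\dev(\Cor^T(P'))\leq e/8$. It lies in $\B$ by~\eqref{eq:trap}, and $\Phi(P')=A$ by continuity. Hence $P'=P$, and the inverse is continuous.
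\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Let $\Omega$ and $\Sigma$ be the sets of correlation matrices of rank $n$ and $n-1$, respectively. The first is convex and has full measure in $\E_n$. For $P\in\Sigma$ we have $\adj P=\kappa\kappa\tp$, where $\kappa$ spans $\ker P$ and has at least two nonzero entries. The determinant thus has nonzero gradient in the off-diagonal entries, and $\Sigma$ is a real-analytic manifold of dimension $\binom n2-1$.

The set $\G$ is open in $\Sigma$ by continuity of $\Phi$, and forward invariant by~\eqref{eq:ranges}. The matrices of rank $n-1$ in $\M$ correspond to an open set of positive semidefinite operators of corank one on $\sigma^\perp$. They also form a manifold of dimension $\binom n2-1$. By Corollary~\ref{cor:injective} and invariance of domain, $\Phi|_\G$ is an open embedding into that manifold. It remains to prove that $\rank\Phi(P)=n-1$ for almost every $P\in\B$.

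We first exclude a loss of rank at a finite time. For $T\geq1$, the map $\Cor^T$ is analytic on $\Omega$, and $\Cor^T(I)=\frac n{n-1}H\in\Sigma$. Hence the open set
\[
\Omega_T=\{P\in\Omega:\tr\adj P_T\ne0\}=\{P\in\Omega:P_T\in\Sigma\}
\]
has full measure. Moreover, $\Cor^T:\Omega_T\to\Sigma$ is an open map. Indeed, let $\Sigma^\circ=\{P\in\Sigma:\one\notin\ran P\}$. Formula~\eqref{eq:reduced}, with $s=1/(\one\tp P^{-1}\one)$, identifies $\Omega$ homeomorphically with $\Sigma^\circ\times(0,1)$. On $\Omega_T$, the map $\Cor^T$ is the projection to $\Sigma^\circ$ followed by $T$ applications of $\Cor:\Sigma^\circ\to\Sigma$. The latter is injective by Proposition~\ref{prop:preimage}, and so is open.

We next exclude a loss of rank in the limit. The maps $\Cor$ and $\Lambda$ extend holomorphically to complex symmetric matrices with unit diagonal near $P^*$. The derivative of $\Cor$ vanishes at $P^*$, because each of its entries has an extremum there among real matrices. The product~\eqref{eq:Delta} therefore converges uniformly on a complex neighbourhood of $P^*$, and
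\[
f(P)=\one\tp\Delta(P)\,(\adj P)\,\Delta(P)\one
\]
is analytic near $P^*$. If $P_T\in\Sigma$ is near $P^*$, then $f(P_T)\ne0$ exactly when $\one\notin\ran X_T$, since $\ker X_T=\Delta(P_T)\ker P_T$.

The Schur complement $Z=(P_{ij}-P_{i1}P_{j1})_{i,j\geq2}$ determines $P$ near $P^*$, because $P_{i1}=\sigma_i\sigma_1\sqrt{1-Z_{ii}}$. It identifies a small open neighbourhood $U$ of $P^*$ in $\E_n$ with $\{Z\succeq0:\|Z\|<\varepsilon\}$. Under this identification $U\cap\Sigma$ consists of the matrices of corank one, so it is connected. Choose a positive vector $\kappa\perp\sigma$. For small $s>0$, the matrix $\N(P^*+s\,\pi[\kappa^\perp])$ lies in $U\cap\Sigma\cap\K$, where $f\ne0$. By analyticity, $f$ vanishes identically on no nonempty open subset of $U\cap\Sigma$.

Since $\Cor^T$ is open, the analytic function $f\circ\Cor^T$ vanishes identically on no nonempty open subset of $\{P\in\Omega_T:P_T\in U\}$. Its zero set is therefore null. Thus almost every $P\in\B$ has $P_t\in\Sigma$ for all $t\geq1$, and has $P_T\in U$ with $f(P_T)\ne0$ for some $T$. Corollary~\ref{cor:injective} then gives $\rank\Phi(P)=n-1$.
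\end{proof}

\section{Exact rates and sharpness}\label{sec:rates}
The asymptotic error can be read from~\eqref{eq:Y} once we know that $\lambda_2(\Phi(P))$ is positive. This requires a lower one-step estimate.

\begin{lemma}[Separation of rows]\label{lem:separation}
Let $P\in\E_n\setminus\{J\}$. If $P_{ij}<1$, then $\Cor(P)_{ij}<1$. If $\dev(P)\leq1$ and $\sigma_i=\sigma_j$, then
\[
1-\Cor(P)_{ij}\geq\frac{(1-P_{ij})^2}{8n^2}.
\]
\end{lemma}
\begin{proof}
Put $a=P_{ij}$, and let $x_i,x_j$ be the centered rows. If $\Cor(P)_{ij}=1$, then $x_i=cx_j$ with $c>0$. Pairing with $\ee_i-\ee_j$ gives $1-a=c(a-1)$, so $a=1$.

For the second assertion, choose $k$ in the other class. Then
\[
\langle x_i\wedge x_j,(\ee_i-\ee_j)\wedge(\ee_i-\ee_k)\rangle
=(1-a)(1+a-P_{ik}-P_{jk})\geq1-a.
\]
The left side is at most $2\|x_i\wedge x_j\|\leq2n(1-\Cor(P)_{ij}^2)^{1/2}$, which proves the bound.
\end{proof}

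\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Rows $i$ and $j$ of a correlation matrix agree exactly when $P_{ij}=1$. If there are only two distinct rows, $P$ lies on the ray from $J$ through a sign pattern. Then $P_1$ is that pattern, which must be $P^*$.

Otherwise some $i,j$ in the same class have $P_{ij}<1$. Lemma~\ref{lem:separation} gives $1-(P_t)_{ij}\geq\varepsilon^{2^t}$ for some $\varepsilon>0$ and all large $t$. By interlacing, $\lambda_2(P_t)\geq1-(P_t)_{ij}$ for large $t$, so $z\geq\varepsilon>0$.

Use~\eqref{eq:Y} with $A=\Phi(P)$, and put $y_k=\diag(\sigma)w_k$. By the Cauchy--Binet formula, the principal minor of $Y_t(A)$ on two indices $i,j$ is
\[
\sum_{k\geq2}\lambda_k(A)^{2^t}(y_k(i)-y_k(j))^2+O(z^{2^{t+1}}).
\]
By~\eqref{eq:shadow}, the corresponding minor of $\widetilde X_t$ differs from this by a factor $1+o(1)$. Passing to $X_t$ adds a negligible term, and normalization contributes another factor $1+o(1)$. The resulting minor of $P_t$ is $1-(P_t)_{ij}^2=(2+o(1))|(P_t)_{ij}-\sigma_i\sigma_j|$. Therefore
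\begin{equation}\label{eq:omega}
\frac{\eta_t}{z^{2^t}}\longrightarrow\frac{\omega^2}2,\qquad
\omega^2=\max_{i,j}\sum_{k:\,\lambda_k(A)=z}(y_k(i)-y_k(j))^2.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\{\one,\sigma\}^\perp$. It subtracts the mean within each class, so it commutes with $\diag(\sigma)$. Write $\osc y=\max_iy(i)-\min_iy(i)$. The sum of squared deviations from the mean of $k$ numbers in $[0,1]$ is convex in those numbers. Its maximum is attained at a vertex of the cube and equals $\lfloor k^2/4\rfloor/k$. Hence
\[
\|\Pi y\|^2\leq\nu(\osc y)^2,\qquad
\nu=\frac{\lfloor m^2/4\rfloor}m+\frac{\lfloor(n-m)^2/4\rfloor}{n-m}>0.
\]
Since $w_2\tp H\sigma=0$, we have $Hw_2=\Pi w_2$, and so $L=\|Hw_2\|^2=\|\Pi y_2\|^2\leq\nu\omega^2$. In particular $\omega>0$, and~\eqref{eq:rate} holds with
\[
K=\frac2{\omega^2}\leq\frac{2\nu}L=K_{\max}.
\]

For attainment, let $y$ be a vector of zeros and ones with $\lfloor k/2\rfloor$ ones in each class of size $k$. Then $\|\Pi y\|^2=\nu$ and $\osc y=1$. For $a\geq0$, set
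\[
w=\sqrt{L/\nu}\,\diag(\sigma)(y+a\sigma)+c\sigma,
\]
with $c$ chosen so that $w\tp H\sigma=0$. Then $Hw=\Pi w$, so $\sigma,w$ are $H_*$-orthonormal and their span does not contain $\one$. For $0<z<1$, the sequence $\sigma\sigma\tp+z^{2^t}ww\tp$ is $Y_t(A)$ for some $A\in\M$ with this span as its range and $\lambda_2(A)=z$. For small $z$, Proposition~\ref{prop:inverse} gives $P\in\B$ with $\Phi(P)=A$ and $\dev(P)=O(z)$. By~\eqref{eq:omega}, its coefficient is
\[
K=\frac{K_{\max}}{(\osc(y+a\sigma))^2}.
\]
This is continuous in $a$, equals $K_{\max}$ at $a=0$, and tends to zero as $a\to\infty$.

Finally, the condition that $\Phi(P)$ have $n$ distinct eigenvalues is open by continuity. The proof of Theorem~\ref{thm:main}(b) shows that $P\mapsto\Phi(\Cor(P))=\Phi(P)^2$ is an open map from a dense open subset of $\B$ to $\{A\in\M:\rank A=n-1\}$. Matrices with distinct eigenvalues are dense in the target, so their preimages are dense in $\B$.
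\end{proof}

\subsection*{Sharpness and scope}
The upper bound $1/e$ of~\cite{AH} was shown there to be attained for balanced partitions with $4\mid n$. Formula~\eqref{eq:Kmax} shows that it is attained exactly when both class sizes are even, and gives the optimal replacement in every other case. For $n=3$ the optimum is $3/8$, so the three-dimensional family of~\cite{AH} is extremal. There is no positive lower bound on $K$, yet no trajectory in $\B$ converges faster than quadratically unless it terminates after at most one step.

Theorem~\ref{thm:fibres} is global. Theorems~\ref{thm:main} and~\ref{thm:rates} concern the basin of a prescribed sign pattern, and say nothing about trajectories that fail to approach one. We prove that $\Phi$ is continuous and make no claim about its differentiability. Its image is determined explicitly on $\B\cap\K$; for the whole basin, we show only that the image lies in $\M$ and contains a tail of every squaring trajectory there.

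\end{document}
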